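\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Equilibrium Selection in Replicator Equations under Limited Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a policymaker must pay to steer a replicator equation to a prescribed state, when it adds nonnegative gains to the payoff matrix and observes the population through polls and a channel of $R$ nats per unit time. For any number of actions, any $C^2$ payoffs, any target, and almost every initial state, the least long-run payment per unit time is $\max\{\rho,\sigma-R\}$. Here $\rho$ is the best-response gap at the target, and $\sigma$ is the rate at which the uncontrolled dynamics expands volume there, in logarithmic coordinates. The lower bound applies even to controllers that know the game. If the polling rate or $R$ is positive, the bound is attained by a single game-independent controller, whose gains vary in time and are not uniformly bounded. For an interior Nash equilibrium of a known game and a compact set of interior initial states, we also find the order of the total budget. If $H$ is the sum of the real parts of the unstable eigenvalues, the budget is bounded for $R>H$, logarithmic in time for $\sigma<R<H$, and linear for $R<\sigma$.
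\end{abstract}

\section{Introduction}

The replicator equation describes a large population whose members imitate actions that earn higher payoffs~\cite{Sandholm,HS}. Left alone, such a population may settle on an inefficient convention or fail to settle at all. The \emph{equilibrium selection problem} asks how a policymaker can use incentives to lead it to a chosen state. Two resources limit any such policy: the money spent on incentives, and the information available about the game and the population.

Zino, Ye, Calafiore, and Rizzo~\cite{Zino} showed that feedback can make up for much ignorance of the game. For two actions, they add a nonnegative gain to one entry of the payoff matrix and adapt it using the exact population state. They give sufficient conditions for convergence, and leave open the optimization of the control cost, the regulation of coordination games to a mixed state, and operation with noise and in discrete time. Behind these questions is a basic one: what is the least that equilibrium selection can cost, and how does that cost depend on what the policymaker knows and sees?

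Earlier work on this question falls into two groups. The first studies payments. Subsidies computed from known payoffs can stabilize an equilibrium of the replicator equation~\cite{Morimoto}, and the cost of optimal incentives for cooperation is studied in~\cite{Wang}. Pure Nash equilibria can be implemented with no realized payment~\cite{MT}. Zhang et al.~\cite{Zhang} steer no-regret learners to them with vanishing average payments, and show that a bounded total budget need not suffice and that mixed equilibria may be out of reach without advice. Steering costs under unknown rewards are compared with a chosen benchmark in~\cite{Widmer}. These works do not treat the rate of observation as a resource. The second group does. Data-rate theorems identify the sum of the unstable exponents as the rate needed for local stabilization~\cite{TM,Nair,Kawan}. Trade-offs between rate and cost are known for linear-quadratic problems~\cite{KH} and, through directed information, for nonlinear ones~\cite{Atay}. In our problem, however, the control is nonnegative, has a linear cost, and multiplies the state, so it can change the exponents themselves.

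In this paper, we answer the question exactly for nonnegative gains on all entries of the payoff matrix. For a game with $n\times n$ payoff matrix $A$, a target $\bar x$, and a channel of $R$ nats per unit time, the least long-run payment per unit time is
\begin{equation}\label{eq:intro}
\max\Big\{\max_i(A\bar x)_i,\ \sum_i\bar x_iA_{ii}-R\Big\}-\bar x^\top A\bar x .
\end{equation}
An analogous formula holds for all $C^2$ payoffs. The first term in the maximum is the cost of making the target an equilibrium. The second is the cost of making it attract, and information replaces money one for one in this term. No controller does better on a set of initial states of positive measure, even if it knows the game and also polls individuals at any finite rate (Theorem~\ref{th:lower}). Conversely, given any positive rate of bits or polls, one controller achieves this price in all games at once, from every interior initial state (Theorem~\ref{th:upper}). Ignorance of the game therefore costs nothing in the long-run average. This controller uses large gains on rare occasions, so it lies outside the class of convergent single-entry gains of~\cite{Zino}.

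When the target is an interior Nash equilibrium, the price \eqref{eq:intro} may vanish, and the total budget becomes the relevant quantity. For a known game and a compact set of interior initial states, we show that it has three regimes (Theorem~\ref{th:budget}). Above the classical data-rate threshold it is bounded. Below that threshold, but above the trace of the linearization, it grows logarithmically in time. Below the trace it grows linearly.

The lower bounds rest on the observation that one unit of money contracts the volume of a set of population states by at most a factor $e$. We combine this with established ideas: Liouville's formula for the replicator equation~\cite{HS}, volume bounds on invariance entropy~\cite{CK}, the entropy balance of feedback~\cite{TL,SU}, and the Bowen--Ruelle volume lemma~\cite{BR}. To attain the bounds, we use rare pulses that exchange stable and unstable directions, so that only volume matters. The role of the trace is familiar from stabilization by vibration or rotation~\cite{Meerkov,CDI}, and the exchange of directions from the theory of Lyapunov exponents~\cite{Bochi}. To our knowledge, the price formula, its game-independent attainment, and the logarithmic regime are new.

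Section~\ref{sec:model} presents the model, and Section~\ref{sec:control} the controllers and three design problems. These are solved in Sections~\ref{sec:lower}--\ref{sec:budget}. Section~\ref{sec:end} discusses what remains open.

\section{Population Games and Their Dynamics}\label{sec:model}

There are $n\ge2$ actions, and we set $d=n-1$. The population state $x$ lies in the probability simplex $\Delta\subset\mathbb R^n$, whose relative interior is $\Delta^\circ$. Let $\one$ be the all-ones vector, $Y=\{y\in\mathbb R^n:\one^\top y=0\}$, and $\Pi$ the orthogonal projection onto $Y$. We write $|\cdot|$ for the Euclidean norm and the induced operator norm. We fix an orthonormal basis $e_1,\dots,e_d$ of $Y$, and $|\cdot|_\infty$ is the maximum norm in that basis.

A \emph{game} is a $C^2$ map $F:\Delta\to\mathbb R^n$, where $F_i(x)$ is the payoff of action $i$. Matrix games have $F(x)=Ax$. For $a\ge1$, let $\mathcal F_a$ be the set of games for which $F$ and its first two derivatives along $Y$ have norm at most $a$ on $\Delta$. Every game belongs to some $\mathcal F_a$.

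The replicator equation is $\dot x_i=x_i(F_i(x)-x^\top F(x))$. On $\Delta^\circ$ we use the coordinates $y=\Pi\ln x\in Y$, with inverse $x=s(y)$, where $s_i(y)=e^{y_i}/\sum_je^{y_j}$. The derivative of $s$ is
\[
C(x)=\operatorname{diag}(x)-xx^\top .
\]
This symmetric matrix maps into $Y$, has norm at most $1$, and is invertible on $Y$ if $x\in\Delta^\circ$. The second derivative of $s$ is also bounded. The replicator equation becomes $\dot y=\Pi F(s(y))$, with Jacobian $J(x)=\Pi\,DF(x)\,C(x)$. All Jacobians are regarded as operators on $Y$.

\begin{definition}
The \emph{best-response gap} and the \emph{expansion rate} at $x\in\Delta$ are
\[
\rho(x)=\max_iF_i(x)-x^\top F(x),\qquad \sigma(x)=\tr J(x).
\]
\end{definition}

Both are continuous, and $\rho$ vanishes exactly at the Nash equilibria. For any $n\times n$ matrix $A$,
\begin{equation}\label{eq:trace}
\tr\big(\Pi AC(x)\big)=\tr\big(AC(x)\big)=\sum_ix_iA_{ii}-x^\top Ax .
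\end{equation}
In a matrix game, $\sigma$ is thus the average advantage of meeting someone who plays one's own action over meeting a random individual.

\begin{example}[Coordination game]\label{ex:coord}
Let $n=2$, $\alpha_1=A_{11}-A_{21}>0$, and $\alpha_2=A_{22}-A_{12}>0$. Then $\sigma(x)=(\alpha_1+\alpha_2)x_1x_2$ and $\rho(x)=\sigma(x)-\min\{\alpha_1x_1,\alpha_2x_2\}$.
\end{example}

\begin{example}[Saddle]\label{ex:saddle}
For the game
\[
A=\begin{bmatrix}1&-2&1\\-2&1&1\\1&1&-2\end{bmatrix},
\]
taken from~\cite{AGS}, the uniform state is a Nash equilibrium at which $J$ has eigenvalues $\pm1$. It is unstable, although $\rho=\sigma=0$ there.
\end{example}

\section{Control Scheme with Limited Information}\label{sec:control}

\subsection{Gains and observations}

The policymaker chooses a matrix $G(t)$ with nonnegative entries. An individual who plays $i$ against $j$ receives the extra payoff $G_{ij}(t)$. The controlled equation is
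\begin{equation}\label{eq:x}
\dot x_i=x_i\big(r_i-x^\top r\big),\qquad r=F(x)+G(t)x,\qquad x(0)\in\Delta^\circ,
\end{equation}
or, equivalently,
\begin{equation}\label{eq:y}
\dot y=\Pi\big(F(s(y))+G(t)s(y)\big).
\end{equation}
The \emph{expenditure} up to time $t$ is the amount actually paid per capita,
\[
E(t)=\int_0^tx^\top Gx\,dt' .
\]

Fix real numbers $B,\nu\ge0$ and put $R=B\ln2$. At each time $k=1,2,\dots$, the policymaker receives two kinds of data.
\begin{itemize}
\item A monitor sends $\lfloor kB\rfloor-\lfloor(k-1)B\rfloor$ bits. They may be any measurable function of the trajectory on $[0,k]$ and of the earlier data.
\item A poll reveals $\nu_k=\lfloor k\nu\rfloor-\lfloor(k-1)\nu\rfloor$ actions, drawn independently from $x(k)$.
\end{itemize}

\begin{definition}
A \emph{controller} consists of a rule for the monitor and a rule that assigns, to each possible sequence of data up to time $k\ge0$, a bounded measurable gain on $[k,k+1)$. It is \emph{game-independent} if both rules depend only on $n$, $R$, $\nu$, and the target.
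\end{definition}

Probabilities refer to the polls, and ``almost every initial state'' refers to Lebesgue measure. The next lemma gives the two limits on what money can do.

\begin{lemma}\label{lem:basic}
For a fixed locally bounded schedule $G(\cdot)\ge0$, equation \eqref{eq:y} defines $C^1$ diffeomorphisms $\Psi_t:y(0)\mapsto y(t)$ of $Y$. Along each trajectory,
\begin{align}
\ln x_i(t)&\ge\ln x_i(0)+\int_0^t\big(F_i(x)-x^\top F(x)\big)dt'-E(t),\label{eq:growth}\\
\ln\det D\Psi_t(y(0))&\ge\int_0^t\sigma(x)\,dt'-E(t).\label{eq:volume}
\end{align}
\end{lemma}
\begin{proof}
On bounded time intervals, the vector field in \eqref{eq:y} and its first two derivatives in $y$ are bounded. This gives the first claim. Inequality \eqref{eq:growth} follows from \eqref{eq:x} and $(Gx)_i\ge0$. By \eqref{eq:trace}, the divergence of \eqref{eq:y} is
\begin{equation}\label{eq:div}
\sigma(x)+\sum_ix_iG_{ii}-x^\top Gx\ \ge\ \sigma(x)-x^\top Gx .
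\end{equation}
Liouville's formula gives \eqref{eq:volume}.
\end{proof}

\begin{remark}
In~\cite{Zino}, diagonal gains are called conformity gains and off-diagonal ones innovation gains. Equality holds in \eqref{eq:div} exactly when only innovation gains are used. These are the gains that convert money into contraction without loss.
\end{remark}

\subsection{Problem formulation}

Fix a target $\bar x\in\Delta$. It need not be interior or an equilibrium.

\begin{problem}[Minimum expenditure]
Find the least long-run value of $E(t)/t$ that is compatible with $x(t)\to\bar x$ on a set of initial states of positive measure.
\end{problem}

\begin{problem}[Game-independent regulation]
Attain this value with a game-independent controller, from all initial states in $\Delta^\circ$.
\end{problem}

\begin{problem}[Total budget]
If $\bar x$ is an interior Nash equilibrium, find the least order of growth of $E(t)$.
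\end{problem}

We will show that the value in the first problem is the \emph{price}
\begin{equation}\label{eq:price}
c_R(\bar x)=\max\{\rho(\bar x),\ \sigma(\bar x)-R\}.
\end{equation}
For matrix games this is \eqref{eq:intro}. Money and information can be compared in \eqref{eq:price} because \eqref{eq:x} measures payoffs in units of growth rate.

\section{Minimum Expenditure Problem}\label{sec:lower}

In this section we prove that no controller pays less than \eqref{eq:price}. The controller is arbitrary and may depend on the game. To account for the polls, fix $q\in\Delta^\circ$ and let
\[
\Lambda(k)=\sum_{j=1}^k\nu_j\ln\max_i\frac{x_i(j)}{q_i}\ \ge0 .
\]
There are finitely many sequences $\omega$ of data up to time $k$, and each determines the gain on $[0,k]$. For any pair $(y,\omega)$, we evaluate $x$, $E$, and $\Lambda$ along the solution that starts at $y$ and uses that gain, whether or not $\omega$ can occur from $y$. We write $\mathbb E_y$ for the closed-loop expectation from $y(0)=y$.

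\begin{lemma}\label{lem:count}
For every measurable $Z(y,\omega)\ge0$,
\[
\int_Y\mathbb E_y\big[Z\,e^{-Rk-\Lambda(k)}\big]\,dy\le\max_\omega\int_YZ(y,\omega)\,dy .
\]
\end{lemma}
\begin{proof}
Let $q(\omega)$ be the product of the numbers $q_i$ over all polled actions $i$ in $\omega$. There are $2^{\lfloor kB\rfloor}$ bit strings, so $\sum_\omega q(\omega)\le e^{Rk}$. The probability of $\omega$ given $y$ is at most the product of the numbers $x_i(j)$, where $i$ is an action polled at time $j$. This product is at most $q(\omega)e^{\Lambda(k)}$. Hence the left side is at most $e^{-Rk}\sum_\omega q(\omega)\int Z(y,\omega)\,dy$.
\end{proof}

Money and information together must cover the expansion of volume, whatever the controller is trying to achieve.

\begin{proposition}\label{prop:balance}
For almost every initial state, with probability one, all sufficiently large integers $k$ satisfy
\begin{equation}\label{eq:balance}
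E(k)+Rk+\Lambda(k)\ \ge\ \int_0^k\sigma(x(t))\,dt-2n\ln k .
\end{equation}
\end{proposition}
\begin{proof}
Fix a compact $X\subset Y$. Let $Z_k=\exp\big(\int_0^k\sigma(x)\,dt-E(k)\big)$ if $y\in X$ and $E(k)\le k^2$, and $Z_k=0$ otherwise. Where $Z_k>0$, inequality \eqref{eq:growth} and $x_i\le1$ give $|y(k)|\le Kk^2$, with $K$ independent of $k$ and $\omega$. For fixed $\omega$, \eqref{eq:volume} gives $Z_k\le\det D\Psi_k$. By a change of variables, $\int Z_k(y,\omega)\,dy$ is at most the volume of a ball of radius $Kk^2$, which is $O(k^{2d})$. Since $2n=2d+2$, Lemma~\ref{lem:count} yields
\[
\int_X\mathbb E_y\Big[\sum_{k\ge1}k^{-2n}Z_k\,e^{-Rk-\Lambda(k)}\Big]dy<\infty .
\]
For almost every $y\in X$, with probability one, the terms of the sum are therefore eventually below $1$. This is \eqref{eq:balance} when $E(k)\le k^2$. When $E(k)>k^2$ and $k$ is large, \eqref{eq:balance} holds because $\sigma$ is bounded. Finally, $Y$ is a countable union of compact sets.
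\end{proof}

\begin{theorem}\label{th:lower}
Fix a game, a target $\bar x\in\Delta$, rates $R,\nu\ge0$, and a controller. For almost every initial state, with probability one,
\[
x(t)\to\bar x\quad\Longrightarrow\quad\liminf_{t\to\infty}\frac{E(t)}t\ge c_R(\bar x).
\]
\end{theorem}
\begin{proof}
Suppose that $x(t)\to\bar x$. Dividing \eqref{eq:growth} by $t$ and using $\ln x_i(t)\le0$ gives $\liminf E(t)/t\ge\rho(\bar x)$.

Next, for rational $\varepsilon\in(0,1)$, apply Proposition~\ref{prop:balance} with $q=(1-\varepsilon)\bar x+\varepsilon\one/n$. Since $\bar x_i/q_i\le1/(1-\varepsilon)$, we have $\limsup\Lambda(k)/k\le-\nu\ln(1-\varepsilon)$. As $E$ is nondecreasing, it follows that
\[
\liminf_{t\to\infty} E(t)/t\ge\sigma(\bar x)-R+\nu\ln(1-\varepsilon).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
A null set of initial states must be excluded. A population that starts exactly at an interior target can be kept there at rate $\rho(\bar x)$, without any observation. On the other hand, the bound $\rho(\bar x)$ holds for every gain signal, including those produced by exact state feedback.
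\end{remark}

\section{Game-Independent Regulation Problem}\label{sec:upper}

We now show that Theorem~\ref{th:lower} is sharp.

\begin{theorem}\label{th:upper}
Fix $\bar x\in\Delta$ and $R,\nu\ge0$.
\begin{enumerate}
\item If $R+\nu>0$, there is a game-independent controller such that, for every game and every $x(0)\in\Delta^\circ$, with probability one,
\begin{equation}\label{eq:goal}
x(t)\to\bar x\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{E(t)}t\le c_R(\bar x).
\end{equation}
Consequently, $E(t)/t\to c_R(\bar x)$ with probability one for almost every initial state.
\item If $R=\nu=0$, then for every game and every compact $X\subset\Delta^\circ$ there is an open-loop schedule, depending on both, that achieves \eqref{eq:goal} for all $x(0)\in X$.
\end{enumerate}
\end{theorem}

The controller alternates between two routines. One holds the population near a reference state at almost the least cost, given a local model of the game. The other learns that model.

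For a reference $w\in\Delta^\circ$, write $\xi=y-\Pi\ln w$, $f=\Pi F(w)$, $J=J(w)$, and $C=C(w)$. Then $|x-w|\le|\xi|$. For $F\in\mathcal F_a$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\dot\xi=f+\Pi Gw+(J+\Pi GC)\xi+O\big((a+|G|)|\xi|^2\big),
\end{equation}
where the implied constant depends only on $n$.

\subsection{Holding the population}

Nonnegative gains can add any affine term to \eqref{eq:taylor}. Given $b\in Y$ and a linear map $M:Y\to Y$, let
\[
G[b,M]=b\one^\top+MC^{-1}(I-w\one^\top)+\mu\one\one^\top,
\]
where $C^{-1}$ is the inverse on $Y$ and $\mu\ge0$ is the least number that makes all entries nonnegative. Then
\begin{equation}\label{eq:affine}
\Pi G[b,M]w=b,\qquad \Pi G[b,M]C=M,\qquad |G[b,M]|\le K_w(|b|+|M|),
\end{equation}
with $K_w$ depending only on $w$. These gains are expensive, and we use them only in short pulses. The following lemma explains why a few pulses suffice.

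\begin{lemma}\label{lem:rotation}
If $\Phi:Y\to Y$ is linear and $\det\Phi>0$, there is a skew-symmetric $\Omega$ with $|\Omega|\le\pi$ such that $(e^\Omega\Phi)^d=(-1)^{d-1}(\det\Phi)\,I$.
\end{lemma}
\begin{proof}
Write $\Phi=OS$, with $O$ a rotation and $S$ symmetric positive definite. Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $S$. Define the rotation $P$ by $Pv_i=v_{i+1}$ for $i<d$ and $Pv_d=(-1)^{d-1}v_1$. Applying $PS$ a total of $d$ times returns each $v_i$ to its own direction, collecting every eigenvalue of $S$ once and the sign once. Hence $(PS)^d=(-1)^{d-1}(\det\Phi)I$. The rotation $PO^{-1}$ equals $e^\Omega$ for a skew-symmetric $\Omega$ with $|\Omega|\le\pi$, and $e^\Omega\Phi=PS$.
\end{proof}

A \emph{holding cycle} takes as inputs estimates $\hat f\in Y$ and $\hat J:Y\to Y$, a margin $\varepsilon\in[0,1]$, an integer $T\ge1$, and a radius $\delta>0$. Set
\[
\hat c=\max\Big\{\max_i\hat f_i-w^\top\hat f,\ \tr\hat J-R\Big\}+\varepsilon,\qquad u=(\hat c+w^\top\hat f)\one-\hat f\ \ge0 .
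\]
Let $G^u$ have zero diagonal and entries $G^u_{ij}=u_i/(1-w_i)$ for $j\ne i$, so that $G^uw=u$. Put $M=\hat J+\Pi G^uC$. Using \eqref{eq:trace}, we find
\begin{equation}\label{eq:coast}
\Pi G^uw=-\hat f,\qquad w^\top G^uw=\hat c,\qquad \tr M=\tr\hat J-\hat c\le R-\varepsilon .
\end{equation}
Take $\Omega$ from Lemma~\ref{lem:rotation} for $\Phi=e^{TM}$, and let $\lambda=(-1)^{d-1}e^{T\tr M}$. The cycle starts at an integer time, which we relabel $0$, and runs as follows.
\begin{enumerate}
\item The monitor divides the cube $\{|\xi|_\infty\le\delta\}$ into $N^d$ equal cubes, where $N=2^{\lfloor BT\rfloor}$. During the first $dT$ time units, it sends the index of one that contains $\xi(0)$, or any index if there is none. Let $\hat\xi$ be the center of that cube.
\item Meanwhile, the policymaker repeats the following $d$ times: it applies $G^u$ for $T$ time units, and then the pulse $G[-\hat f,\Omega-\hat J]$ for one time unit.
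\item Finally, it applies the pulse $G[-\hat f-\lambda\hat\xi,-\hat J]$ for one time unit.
\end{enumerate}
The channel carries at least $d\lfloor BT\rfloor$ bits in $dT$ time units, so the message fits. If $R=0$, then $\hat\xi=0$ and no message is needed.

\begin{lemma}\label{lem:cycle}
There is $\Gamma\ge1$, depending only on $w$, $a$, and $R$, with the following property. Suppose that $F\in\mathcal F_a$, $\delta\le e^{-\Gamma T}$, and
\begin{equation}\label{eq:ready}
|\hat f-f|\le\delta^2,\qquad|\hat J-J|\le\delta,\qquad|\xi(0)|_\infty\le\delta .
\end{equation}
Then $|G|\le\Gamma$ and $|\xi|\le e^{\Gamma T}\delta$ throughout the cycle. Its first $t$ time units cost at most $(\hat c+e^{\Gamma T}\delta+\Gamma/T)\,t$. At its end,
\begin{equation}\label{eq:end}
|\xi|_\infty\le\big(2e^{(\tr M-R)T}+e^{\Gamma T}\delta\big)\delta .
\end{equation}
\end{lemma}
\begin{proof}
The constants $K_j$ below depend only on $w$, $a$, and $R$. By \eqref{eq:coast}, $|\lambda\hat\xi|\le e^{RT}\sqrt d\,\delta$, which is at most $1$ if $\Gamma$ is large. Since $|\hat f|,|\hat J|\le a+1$, the matrix $M$ and all the gains have norm at most $K_1$.

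Let $\zeta(0)=\xi(0)$. Let $\dot\zeta=M\zeta$ while $G^u$ is applied, $\dot\zeta=\Omega\zeta$ during the pulses of step 2, and $\dot\zeta=-\lambda\hat\xi$ during step 3. Then $|\zeta|\le e^{K_2T}\delta$ throughout. By Lemma~\ref{lem:rotation}, the final value of $\zeta$ is $\lambda(\xi(0)-\hat\xi)$. Since $N\ge e^{RT}/2$, its maximum norm is at most
\[
|\lambda|\delta/N\le2e^{(\tr M-R)T}\delta .
\]
By \eqref{eq:taylor}--\eqref{eq:coast}, $\xi$ satisfies the same equations as $\zeta$, up to a term of norm at most $\delta^2+\delta|\xi|+K_3|\xi|^2$. As long as $|\xi-\zeta|\le\delta$, this term is at most $e^{K_4T}\delta^2$, and Gronwall's inequality gives $|\xi-\zeta|\le e^{K_5T}\delta^2$. For $\Gamma>K_5$ the last bound is less than $\delta$, so it holds on the whole cycle. For large $\Gamma$, both bounds on $\xi$ follow.

Under $G^u$, the payment rate is at most $\hat c+2K_1|\xi|$. During a pulse it is at most $K_1$, and pulses occupy at most $2t/T$ of the first $t$ time units. Enlarging $\Gamma$ gives the bound on the cost.
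\end{proof}

\begin{corollary}\label{cor:hold}
Given $w$, $a$, $R$, and $\varepsilon\in(0,1]$, there are $T$ and $\delta\le\varepsilon$ with the following property. If $F\in\mathcal F_a$ and \eqref{eq:ready} holds, then any number of consecutive cycles keeps $|\xi|\le\varepsilon$, and their first $t$ time units cost at most $(c_R(w)+2\varepsilon)t$.
\end{corollary}
\begin{proof}
Choose $T$ with $2e^{-\varepsilon T}\le1/2$ and $\Gamma/T\le\varepsilon/2$. Then choose $\delta$ with $e^{\Gamma T}\delta\le\varepsilon/4$ and $2\delta^2+d\delta\le\varepsilon/4$. By \eqref{eq:coast} and \eqref{eq:end}, each cycle ends with $|\xi|_\infty\le\delta$, so Lemma~\ref{lem:cycle} applies to the next. Also, \eqref{eq:ready} gives $\hat c\le c_R(w)+5\varepsilon/4$.
\end{proof}

\subsection{Learning the game}

To \emph{anchor} the population at $p\in\Delta^\circ$ with strength $\kappa>0$ is to apply the constant gain $\kappa(\one\one^\top-I+p\one^\top)$, whose entries lie in $[0,2\kappa]$. Let $D(z\|x)=\sum_iz_i\ln(z_i/x_i)$ be the relative entropy. Under anchoring, for every fixed $z\in\Delta^\circ$,
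\begin{equation}\label{eq:KL}
\frac{d}{dt}D(z\|x)=(x-z)^\top\big(F(x)-\kappa(x-p)\big).
\end{equation}
We use the standard inequalities
\begin{equation}\label{eq:pinsker}
\tfrac12|x-z|^2\le D(z\|x)\le\frac{|x-z|^2}{\min_ix_i},\qquad D(z\|x)\le2|\Pi\ln z-\Pi\ln x| .
\end{equation}
The last one holds because $D(z\|x)\le\max_i\ln(z_i/x_i)$ and $\min_i\ln(z_i/x_i)\le0$.

\begin{lemma}\label{lem:anchor}
Let $F\in\mathcal F_a$ and $\kappa\ge2a/\min_ip_i$. There is $z\in\Delta^\circ$ with $\kappa(z-p)=\Pi F(z)$, and hence $|z-p|\le a/\kappa$. Under anchoring, $D(z\|x(t))$ is nonincreasing and $x(t)\to z$. The convergence is uniform over $F\in\mathcal F_a$ and over $x(0)$ in any compact subset of $\Delta^\circ$.
\end{lemma}
\begin{proof}
On the closed ball of radius $a/\kappa$ about $p$ in $p+Y$, we have $z_i\ge p_i/2$. The map $z\mapsto p+\Pi F(z)/\kappa$ sends this ball into itself, so it has a fixed point $z$. By \eqref{eq:KL},
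\[
\frac d{dt}D(z\|x)=(x-z)^\top(F(x)-F(z))-\kappa|x-z|^2\le-(\kappa-a)|x-z|^2 .
\]
On a compact set of initial states, $D(z\|x(0))\le D_0$ with $D_0$ independent of $F$. Then $z_i\ln(1/x_i(t))\le D_0+\ln n$, so all $x_i(t)$ have a uniform positive lower bound. By \eqref{eq:pinsker}, $D(z\|x)$ and $|x-z|$ decay at a uniform exponential rate.
\end{proof}

A \emph{survey} is a window of $\ell$ time units during which the gain is constant and the policymaker obtains a point $\hat z\in\Delta$. It is \emph{$\gamma$-accurate} if $\hat z$ is within $\gamma$ of the convex hull of the states visited in the window.

If $R>0$, the monitor sends the point of a finite $\gamma$-net of $\Delta$ that is closest to the first of these states. This is possible for large $\ell$, and is always $\gamma$-accurate. If $R=0<\nu$, let $\hat z$ be the empirical distribution of the actions polled in the window. Given the past, these are independent, the mean of $\hat z$ lies in the convex hull, and its mean squared deviation is at most $1/\lfloor\nu\ell\rfloor$. By Chebyshev's inequality, a large $\ell$ makes the survey $\gamma$-accurate with probability as close to one as we wish, uniformly over games and pasts.

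\begin{lemma}\label{lem:cal}
Let $R+\nu>0$. For each $w\in\Delta^\circ$, $a\ge1$, $\delta\in(0,1]$, and $\beta\in(0,1)$, there is a \emph{calibration} routine that does not depend on the game. It lasts a positive integer time, and its duration and cost have bounds that depend only on these data. It either \emph{fails}, having only anchored at $w$ with a strength $\kappa\ge a$, or \emph{succeeds} and returns $\hat f$ and $\hat J$. For every $F\in\mathcal F_a$ and every starting point $\xi_0$, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] If the routine succeeds, its estimates and its final state satisfy \eqref{eq:ready}.
\item[(b)] If $|\xi_0|\le1$, it succeeds, and $|x-w|\le\delta+2\sqrt{|\xi_0|+2\delta}$ throughout.
\end{enumerate}
\end{lemma}
\begin{proof}
We first choose the parameters. For $h\in(0,\delta/2]$, let $p^0=w$ and $p^j=s(\Pi\ln w+he_j)$, $j=1,\dots,d$. Given estimates $\hat f^j\in Y$ of $\Pi F(p^j)$, we set
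\[
\hat f=\hat f^0,\qquad \hat Je_j=(\hat f^j-\hat f^0)/h .
\]
If each $\hat f^j$ has error at most $\eta$, Taylor's formula gives $|\hat J-J|=O(ah+\eta/h)$. Fix $h$, and then $\eta\le\delta^2$, so that $|\hat J-J|\le\delta$. Next choose $\kappa$ large, and then $\gamma>0$ small, so that Lemma~\ref{lem:anchor} applies to every $p^j$ and
\begin{enumerate}
\item[(i)] $2\kappa\gamma+a^2/\kappa\le\eta$;
\item[(ii)] $2\gamma+a/\kappa\le\min_iw_i/4$;
\item[(iii)] every state within $\gamma+a/\kappa$ of some $p^j$ is interior and has $|\xi|\le\delta$.
\end{enumerate}
Choose $\ell$ so that a survey is $\gamma$-accurate with probability at least $1-\beta/(n+1)$. Define the compact set
\[
X=\{x:|\xi|\le1\}\ \cup\ \big\{x\in\Delta:x_i\ge\tfrac14w_ie^{-2(a+\kappa)\ell}\text{ for all }i\big\}.
\]
Let $z^j$ be the limit under anchoring at $p^j$. By Lemma~\ref{lem:anchor}, there is an integer $\theta$, independent of $F\in\mathcal F_a$, such that anchoring at any $p^j$ from any state in $X$ gives $|x-z^j|\le\gamma$ from time $\theta$ on.

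A \emph{visit} to $p^j$ consists of anchoring at $p^j$ for $\theta+\ell$ time units and surveying during the last $\ell$. The routine first makes a test visit to $w$, and fails if the result has $\hat z_i<w_i/2$ for some $i$. Otherwise, it visits $p^0,\dots,p^d$ in turn, obtains $\hat z^0,\dots,\hat z^d$, and succeeds with $\hat f^j=\kappa(\hat z^j-p^j)$. It lasts at most $(n+1)(\theta+\ell)$ time units and pays at rate at most $2\kappa$. With probability at least $1-\beta$, all its surveys are accurate, and we assume this from now on.

For (a), suppose that the test is passed. By accuracy and (ii), each $x_i$ is at least $w_i/4$ at some time of the test survey. Since $\frac d{dt}\ln x_i\ge-2(a+\kappa)$, the state is in $X$ when the test ends. A visit that starts in $X$ ends with $|\xi|\le\delta$ by (iii), and hence in $X$. This applies to each of the remaining visits, and gives $|\hat z^j-z^j|\le2\gamma$. Therefore, by (i),
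\[
|\hat f^j-\Pi F(p^j)|\le\kappa|\hat z^j-z^j|+|F(z^j)-F(p^j)|\le\eta .
\]

For (b), the test visit starts in $X$. Its result is within $2\gamma+a/\kappa$ of $w$, so the test is passed by (ii). Each visit starts with $|\xi|\le|\xi_0|+\delta$, and each $z^j$ has $|\xi|\le\delta$. By \eqref{eq:pinsker} and Lemma~\ref{lem:anchor}, $D(z^j\|x)\le2(|\xi_0|+2\delta)$ during a visit to $p^j$. The bound on $|x-w|$ follows from \eqref{eq:pinsker} and $|z^j-w|\le\delta$.
\end{proof}

\subsection{Combining the two routines}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $w^m=(1-1/m)\bar x+\one/(mn)$ for $m\ge1$. These states are interior and tend to $\bar x$. Since $w_i^{m+1}/w_i^m\to1$ for all $i$,
\begin{equation}\label{eq:refs}
|\Pi\ln w^{m+1}-\Pi\ln w^m|\to0 .
\end{equation}

Suppose that $R+\nu>0$. The controller runs in stages $k=1,2,\dots$. Stage $k$ uses the reference $w=w^m$, where $m-1$ is the number of earlier successful calibrations. It uses $a=k$, $\varepsilon=1/k$, $\beta=2^{-k}$, and the values $T,\delta$ from Corollary~\ref{cor:hold}. The stage begins with a calibration, and ends at once if this fails. Otherwise, it continues with holding cycles of total duration
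\[
\tau_k\ge k\,S_{k+1},
\]
where $S_{k+1}$ is the bound on the cost of the next calibration. The parameters of that calibration are already determined, so $S_{k+1}$ is known. These rules are defined for all outcomes and do not involve $F$. If $R>0$, the polls are not used, so the monitor can reproduce all of the policymaker's decisions.

Fix a game and an initial state. By the Borel--Cantelli lemma, with probability one there is $k_0$ such that $F\in\mathcal F_{k_0}$ and statements (a) and (b) of Lemma~\ref{lem:cal} hold in all stages $k\ge k_0$. We proceed in three steps.

First, infinitely many calibrations succeed. Otherwise, from some time on the population is anchored at a fixed $w$, with a strength $\kappa$ that tends to infinity. By \eqref{eq:KL},
\[
\frac d{dt}D(w\|x)\le|x-w|\big(k_0-\kappa|x-w|\big).
\]
Choose $D_0>0$ such that $D(w\|x)\le D_0$ implies $|\xi|\le1$. Where $D(w\|x)\ge D_0$, the distance $|x-w|$ is bounded away from zero, so the derivative is at most $-1$ at all late times. Hence $|\xi|\le1$ from some time on, which contradicts (b).

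Second, the state converges. If a stage $k\ge k_0$ succeeds, then (a) and Corollary~\ref{cor:hold} give $|\xi|\le1/k$ during its holding cycles. We have $m\to\infty$ by the first step. By \eqref{eq:refs}, after a sufficiently late success the next stage starts with $|\xi_0|\le1$, and it succeeds by (b). Thus all stages from some $k_1\ge k_0$ on succeed, and their starting points satisfy $|\xi_0|\to0$. The bounds in (b) and Corollary~\ref{cor:hold} now give $x(t)\to\bar x$.

Third, we bound the cost. Let $t$ lie in a stage $k>k_1$. The calibrations of stages $k_1+1,\dots,k$ cost at most $\sum_{j=k_1}^{k-1}\tau_j/j$. This is $o(t)$, because $\sum_{j=k_1}^{k-1}\tau_j\le t$. Any initial portion of the holding cycles of a stage $j\ge k_1$ has average cost at most $c_R(w)+2/j$. By continuity of $c_R$, this tends to $c_R(\bar x)$. We have proved \eqref{eq:goal}, and Theorem~\ref{th:lower} gives the last claim of part 1.

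For part 2, fix $a$ with $F\in\mathcal F_a$. In stage $k$ use $w=w^k$, $\varepsilon=1/k$, and the true values of $f$ and $J$. The stage starts in a known compact set, which does not depend on $\tau_{k-1}$. Replace its calibration by anchoring at $w$, with a strength for which the limit $z$ has $|\xi|\le\delta/2$. By Lemma~\ref{lem:anchor}, $|\xi|\le\delta$ after a known time. The bound in (b) follows from \eqref{eq:pinsker} as before, so the second and third steps apply. No observation is used.
\end{proof}

\begin{remark}
For the coordination game of Example~\ref{ex:coord}, the price is
\[
c_R(\bar x)=(\alpha_1+\alpha_2)\bar x_1\bar x_2-\min\{R,\ \alpha_1\bar x_1,\ \alpha_2\bar x_2\}.
\]
In any game, each additional bit saves $\ln2$ units of money until $R$ reaches $\sigma(\bar x)-\rho(\bar x)$, and nothing afterward. Polls at any positive rate suffice to learn the game, but no finite polling rate lowers the price.
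\end{remark}

\section{Total Budget Problem}\label{sec:budget}

Let $\bar x\in\Delta^\circ$ be a Nash equilibrium, so that $\Pi F(\bar x)=0$. Write $J=J(\bar x)$ and $\sigma=\tr J$. Let $H$ be the sum of the positive real parts of the eigenvalues of $J$, counted with multiplicity. Then $\sigma\le H$. If $R<\sigma$, Theorems~\ref{th:lower} and~\ref{th:upper} show that the least expenditure is $(\sigma-R)t+o(t)$. The next result describes larger rates. Its first part is the classical data-rate construction~\cite{TM,Nair}, carried out with nonnegative gains.

\begin{theorem}\label{th:budget}
Let $\bar x$ be an interior Nash equilibrium, $X\subset\Delta^\circ$ compact, and $R,\nu\ge0$. Controllers may depend on the game and on $X$.
\begin{enumerate}
\item If $R>H$, some controller achieves $x(t)\to\bar x$, $G(t)\to0$, and $\sup_tE(t)<\infty$ for all $x(0)\in X$.
\item If $R>\sigma$, some controller with uniformly bounded gains achieves $x(t)\to\bar x$ and $E(t)=O(\ln t)$ for all $x(0)\in X$.
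\item If $R<H$, then for every controller and almost every initial state, with probability one, $x(t)\to\bar x$ implies both $\liminf_{t\to\infty}E(t)/\ln t>0$ and $G(t)\not\to0$.
\end{enumerate}
In particular, if $\sigma<R<H$ and $X$ has positive measure, the least order of growth of $E(t)$ is $\ln t$.
\end{theorem}

\begin{proof}
We use the reference $w=\bar x$, so that $f=0$. Since $\bar x$ is a rest point under anchoring at $\bar x$, it is the point $z$ of Lemma~\ref{lem:anchor}. Anchoring therefore brings all of $X$ into any given neighborhood of $\bar x$, in a fixed time and at a finite cost. The controllers of parts 1 and 2 begin in this way.

\emph{Part 1.} Let $\Phi=e^{(T+1)J}$ have singular values $\varsigma_1,\dots,\varsigma_d$. The image of the unit ball under $\Phi$ can be covered by $O(\prod_i\max\{1,\varsigma_i\})$ balls of radius $1/4$. This product is the largest norm of an exterior power of $\Phi$, so it equals $e^{(H+o(1))T}$ by the spectral radius formula. Fix an integer $T$ for which at most $2^{\lfloor BT\rfloor}$ balls are needed.

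Suppose that $|\xi(0)|\le\delta$. For $T$ time units the gain is zero, and the monitor sends a center $v$ with $|\Phi\xi(0)-\delta v|\le\delta/4$. At time $T+t$, for $0\le t<1$, apply $G[-\delta e^{(t-1)J}v,0]$. By \eqref{eq:taylor}, \eqref{eq:affine}, and variation of constants,
\[
\xi(T+1)=\Phi\xi(0)-\delta v+O(\delta^2),
\]
and both $\xi$ and $G$ are $O(\delta)$ on $[0,T+1]$. For small $\delta$ we obtain $|\xi(T+1)|\le\delta/2$. Repeating with $\delta$ halved each time makes $\xi$ and $G$ decay exponentially.

\emph{Part 2.} Run holding cycles with $\hat f=0$, $\hat J=J$, and $\varepsilon=0$. Since $\sigma<R$, we have $\hat c=0$, $G^u=0$, and $M=J$. Only the $n$ pulses cost anything. By Lemma~\ref{lem:cycle}, a cycle thus costs at most $n\Gamma$, however long it is.

Use the radius $\delta(T)=e^{-2\Gamma T}$. A cycle that starts with $|\xi|_\infty\le\delta(T)$ keeps $|\xi|\le e^{-\Gamma T}$. By \eqref{eq:end}, there are $\alpha>0$ and an integer $T_0\ge2/\alpha$ such that, for all $T\ge T_0$, it ends with
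\[
|\xi|_\infty\le\big(2e^{-(R-\sigma)T}+e^{-\Gamma T}\big)\delta(T)\le e^{-2\Gamma\alpha T}\delta(T)\le\delta\big(T+\lfloor\alpha T\rfloor\big).
\]
We may therefore use $T_{j+1}=T_j+\lfloor\alpha T_j\rfloor\ge(1+\alpha/2)T_j$ in successive cycles. Then $\xi\to0$, and only $O(\ln t)$ cycles begin before time $t$.

\emph{Part 3.} We have $H>0$. Write $Y=Y_u\oplus Y_c$, where the summands are the invariant subspaces of $J$ for the eigenvalues with positive and nonpositive real part. For the rest of the proof, use an inner product that makes them orthogonal and satisfies, for some $g>0$,
\[
\langle v,Jv\rangle\ge2g|v|^2\ \text{ on }Y_u,\qquad\langle v,Jv\rangle\le g|v|^2\ \text{ on }Y_c .
\]
Let $\eta\in(0,1]$. Call an interval with integer endpoints \emph{quiet} if $|\xi|\le\eta$ on it and each of its unit intervals $[j,j+1]$ costs at most $\eta$. Below, $K$ denotes constants that depend only on $F$ and $\bar x$. We first show that few states lead to a long quiet interval, and then that such intervals eventually stop occurring.

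Fix a gain schedule on an interval of integer length $\tau$, relabeled $[0,\tau]$. Let $W$ be the closed set of starting points for which this interval is quiet. We claim that, for small $\eta$,
\begin{equation}\label{eq:quiet}
\operatorname{vol}(W)\le Ke^{-(H-K\eta)\tau}.
\end{equation}
We may assume that $W\ne\emptyset$. Since $G\ge0$, we have $|G|\le Kx^\top Gx$ when $|\xi|\le1$. Hence $\int_j^{j+1}|G|\,dt\le K\eta$ on each unit interval. Let $v(t)$ be the difference of two trajectories that start in $W$, or a solution of the variational equation along one. In both cases $\dot v=(J+Q(t))v$ with $|Q|\le K(\eta+|G|)$, so that
\[
\int_j^{j+1}|Q|\,dt\le K\eta .
\]
Suppose that $0\ne v(0)\in Y_u$, and put $\chi=|v_c|/|v_u|$. While $\chi\le1$, its upper right derivative is at most $-g\chi+|Q|(1+\chi)^2\le-g\chi+4|Q|$. Thus
\[
\chi(t)\le4\int_0^te^{-g(t-t')}|Q(t')|\,dt'\le K\eta<1
\]
for small $\eta$. Since $v$ never vanishes, it follows that $v_u\ne0$ and $|v_c|\le|v_u|$ on all of $[0,\tau]$.

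Consider a translate of $Y_u$ and, on it, the map $\xi(0)\mapsto\xi_u(\tau)$. By what we just proved for differences, this map is injective on the points of $W$. Its derivative at such a point is $V_u(\tau)$, where $(V_u,V_c)$ solves the variational equation from $(I,0)$. By the same result, $V_u$ is invertible and $|V_cV_u^{-1}|\le1$. Since $J$ has trace $H$ on $Y_u$,
\[
\frac d{dt}\ln\det V_u=H+\tr\big(Q_{uu}+Q_{uc}V_cV_u^{-1}\big)\ge H-2d|Q| .
\]
Hence $\det V_u(\tau)\ge e^{(H-K\eta)\tau}$. The image of this slice of $W$ lies in the unit ball of $Y_u$. A change of variables bounds the volume of the slice, and Fubini's theorem gives \eqref{eq:quiet}. Fix $\eta$ so small that the exponent $H'=H-K\eta$ in \eqref{eq:quiet} exceeds $R$.

Now take $q=\bar x$ in the definition of $\Lambda$, and let $L\ge2$ be an integer. Let $\mathcal A_k$ be the event that $E(k)\le k$, $\Lambda(Lk)\le k$, and $[k,Lk]$ is quiet. Fix a data sequence up to time $Lk$. Where $E(k)\le k$, inequality \eqref{eq:volume} gives $\det D\Psi_k\ge e^{-Kk}$. By \eqref{eq:quiet}, the initial points for which $\mathcal A_k$ holds therefore have volume at most $Ke^{Kk-H'(L-1)k}$. Lemma~\ref{lem:count}, applied at time $Lk$ to the indicator of $\mathcal A_k$, gives
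\[
\int_Y\mathbb P_y(\mathcal A_k)\,dy\le K\exp\Big(\big[RL+1+K-H'(L-1)\big]k\Big).
\]
Since $H'>R$, we can fix $L$ so that the right side is summable in $k$. For almost every initial state, with probability one, only finitely many $\mathcal A_k$ then occur.

Suppose in addition that $x(t)\to\bar x$. Then $\Lambda(k)=o(k)$, and eventually $|\xi|\le\eta$. So, for every large $k$, either $E(k)>k$ or some unit interval in $[k,Lk]$ costs more than $\eta$. This is incompatible with $G(t)\to0$. It also gives
\[
E(Lk)\ge\min\{k,\ E(k)+\eta\}.
\]
Since $L^m\ge\eta(m+1)$, induction yields $E(L^m)\ge\eta(m-m_0)$ for some $m_0$ and all $m\ge m_0$. As $E$ is nondecreasing, $\liminf E(t)/\ln t\ge\eta/\ln L$.
\end{proof}

\begin{remark}
For the saddle of Example~\ref{ex:saddle}, $\sigma=0$ and $H=1$. Selecting it takes a bounded budget if $R>1$, and a budget of order $\ln t$ for every $R\in(0,1)$. It is argued in~\cite{Zino} that the adaptive gains considered there cannot vanish while selecting an unstable equilibrium. Theorem~\ref{th:budget} shows that, over all controllers and for interior equilibria, the obstruction is one of information: vanishing gains suffice if $R>H$ and do not if $R<H$.
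\end{remark}

\section{Conclusion}\label{sec:end}

We have determined the long-run price of steering a replicator equation with nonnegative gains on its payoff matrix. For $C^2$ games and almost every initial state, it equals $\max\{\rho,\sigma-R\}$. Given any positive rate of observation, it can be attained without knowledge of the game. For interior Nash equilibria of a known game, the trace and the unstable spectrum of the linearization separate linear, logarithmic, and bounded total budgets.

Several questions remain. First, the game-independent controller is an asymptotic construction: its peak gains are unbounded, and we have given no rate of convergence. We do not know whether it can also match the bounded and logarithmic budgets, and we have not determined the order of the budget at $R=\sigma$ and $R=H$. Second, the population here is a continuum. In a finite population, fluctuations should limit the time between pulses, and one would like to know how much this adds to the price. Third, the exchange rate between money and information comes from the divergence identity \eqref{eq:div}. Finding its counterpart for other revision protocols would show how the value of observing a population depends on the way its members learn.

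\end{document}
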